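\documentclass[hidelinks]{siamart190516}

\usepackage{amsmath}
\usepackage{amssymb}

\title{When does a higher dimension strengthen the measure concentration effect for matrices?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\diff}[1]{\,\mathrm{d}#1}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mean}[2]{\langle #1\rangle_{#2}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\maketitle

\begin{abstract}
For a real $(m\times n)$-matrix $A$ of rank $m<n$ and $0<\delta<1$, let $V_d$ be the fraction of the unit sphere on which $\|(A\otimes I_d)x\|<\delta\,\|A\|\|x\|$. For $\delta$ below a known threshold, $V_d$ is bounded by a geometric sequence $q^d$ with $q<1$. We ask whether $V_d$ itself decreases. We determine the best bounds for $V_{d'}$, $d'>d$, in terms of $V_d$ that hold for all such $A$ and $\delta$. They are chi-square probabilities. It follows that the whole sequence decreases whenever $V_1\leq 0.215\ldots$, and this constant is optimal. If $n\geq 2m$, then $V_{d+1}\leq qV_d$ for all $d$ and all $\delta$ up to the threshold. For every pair of dimensions with $m<n<2m$, even monotonicity can fail below the threshold.
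\end{abstract}

\section{Introduction}
\label{sec1}

Fix a real $(m\times n)$-matrix $A$ of rank $m<n$, with singular values $\sigma_1\leq\cdots\leq\sigma_m$, and a number $0<\delta<1$. Vectors carry the euclidean norm and matrices the spectral norm. Yserentant \cite{Y} has shown that the cone on which $\|Ax\|<\delta\,\|A\|\|x\|$ is, for suitable $\delta$, very small in high dimensions. To isolate the influence of the dimension, one can pass to the Kronecker products $A\otimes I_d$, $d=1,2,\ldots$, with identity matrices. This changes neither the ratio of the dimensions nor the distribution of the singular values. Let $V_d$ be the area of the set
\begin{equation}\label{eq1.1}
\big\{\eta\in S^{dn-1}\,\big|\,\|(A\otimes I_d)\eta\|<\delta\,\|A\|\big\}
\end{equation}
divided by the area of the sphere. By the law of large numbers, $V_d$ tends to zero for $\delta<\delta_0$ and to one for $\delta>\delta_0$, where
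\begin{equation}\label{eq1.2}
\delta_0^2=\frac1n\sum_{j=1}^m\Big(\frac{\sigma_j}{\sigma_m}\Big)^2.
\end{equation}
Theorem~4.1 in \cite{Y} bounds $V_1$ by the minimum $q$ of an explicit function $X$, and $q<1$ for $\delta<\delta_0$. The function belonging to $A\otimes I_d$ is $X^d$, so that $V_d\leq q^d$.

The bound thus improves with every step. Does the quantity that it bounds improve as well? Not always. For the orthogonal projection from $\mathbb{R}^3$ to $\mathbb{R}^2$ one has $V_1=1-\sqrt{1-\delta^2}$ and $V_2=\delta^4$. At $\delta=0.8<\delta_0$, these values are $0.4$ and $0.4096$.

In this paper we determine how much a single member of the sequence says about each later one. Let $F_d$ be the distribution function of $\chi_d^2/d$, a chi-square variable divided by its degrees of freedom, and let $G_d=1-F_d$. Our main result, Theorem~\ref{thm4.1}, is that for $d'>d$
\begin{equation}\label{eq1.3}
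F_d(a)=V_d=G_d(b)\quad\text{implies}\quad F_{d'}(a)<V_{d'}<G_{d'}(b).
\end{equation}
Neither the singular values nor $m$, $n$, or $\delta$ enter, and among bounds with this property both are optimal. We conclude that the sequence decreases strictly as soon as $V_1\leq 0.215\ldots$, and that no larger constant will do. For $n\geq2m$ no such condition is needed: Theorem~\ref{thm5.2} gives $V_{d+1}\leq qV_d$ for all $d$ and all $\delta\leq\delta_0$. The ratio two of the dimensions is exactly the borderline for this.

The question is prompted by the iterative methods for Laplace-like equations in \cite{Y2020} and \cite{Y2024}, which are designed to profit from a growing dimension. In probabilistic terms, $V_d$ is the probability that a sum of $d$ independent copies of an indefinite Gaussian quadratic form is negative. The classical theorem on the monotone decay of such probabilities, due to Proschan \cite{Proschan}, needs a symmetric log-concave density. In general ours is neither symmetric nor log-concave. Letac and Piccioni \cite{LP} proved that Dirichlet means, among them the quantities $\|(A\otimes I_d)\eta\|^2$, decrease in convex order as the parameter grows. This controls integrals of the distribution function, but not its values. Bock, Diaconis, Huffer, and Perlman \cite{BDHP} and Sz\'ekely and Bakirov \cite{SB} compare the tails of positive combinations of gamma variables with a common mean. The number $0.215\ldots$ already occurs in \cite{SB}, as the level below which $\chi_1^2$ has the heaviest tail among all positive semidefinite forms of mean one. There as here, it is the height at which $G_1$ and $G_2$ cross. We know of no earlier result like (\ref{eq1.3}).

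We write $V_d$ as a Laplace integral of the polar angle along a path of steepest descent. The new step is an extremal problem for the slope of this angle, solved in section~\ref{sec3}. It shows that the difference between the angle and its counterpart for a chi-square variable changes sign at most once.

\section{Reformulation as a Laplace integral}
\label{sec2}

Set $\sigma_j=0$ for $m<j\leq n$ and $c_j=\sigma_j^2-\delta^2\sigma_m^2$. The relative area of (\ref{eq1.1}) is the Gauss measure of the cone that this set spans; see Lemmas~2.1 to 2.3 in \cite{Y}. With $\tau=d/2$ and independent random variables $\gamma_j$ of density $y^{\tau-1}\e^{-y}/\Gamma(\tau)$, we therefore have
\begin{equation}\label{eq2.1}
V_d=\mathbb{P}\Big(\sum_{j=1}^nc_j\gamma_j<0\Big),\qquad
F_d(a)=\mathbb{P}(\gamma_1-\tau a<0).
\end{equation}
Until the end of section~\ref{sec4}, we use about the $c_j$ only that $n_+\geq1$ of them are positive and $n_-\geq1$ of them negative. Logarithms and roots are principal values. Let
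\begin{equation}\label{eq2.2}
L(z)=\sum_{j=1}^n\log(1+c_jz).
\end{equation}
On the bounded interval $I$ on which all $1+c_jt$ are positive, $L$ is strictly concave and attains its maximum $\ell\geq0$ at a point $t^*$. The function from \cite{Y} is $X=\e^{-L/2}$. If $\delta\leq\delta_0$, then $L'(0)\geq0$, $t^*\geq0$, and $q=\e^{-\ell/2}$.

The function $L$ is holomorphic on the upper half-plane $\mathbb{H}$. It extends continuously to the real points $t$ other than the singularities $-1/c_j$, with
\begin{equation}\label{eq2.3}
\Im L(t)=-\pi\,\operatorname{sign}(t)\,\#\{j\,|\,1+c_jt<0\}.
\end{equation}
Its mapping properties are classical; see the survey \cite{EY} on comb functions. We include the short argument.

\begin{lemma}\label{thm2.1}
The function $L$ maps $\mathbb{H}$ conformally onto a domain $\Omega$. This domain is the strip $-n_-\pi<\Im w<n_+\pi$ without finitely many horizontal half-lines, the images of the intervals between consecutive singularities. The image of $I$ is $(-\infty,\ell\,]$. If $w\in\Omega$ tends to a finite boundary point $w_0$, then $L^{-1}(w)$ accumulates only at real solutions of $L(t)=w_0$.
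\end{lemma}

\begin{proof}
Between consecutive singularities, $\Im L$ is constant and $\Re L$ tends to $-\infty$ at both ends. The images are thus half-lines directed to the left. The two unbounded intervals are mapped onto the edges of the strip. Since $\Im L'<0$ on $\mathbb{H}$, every difference quotient of $L$ with at least one node in $\mathbb{H}$ has a negative imaginary part. Hence $L$ is injective on $\mathbb{H}$ and takes none of its boundary values there, so that $L(\mathbb{H})\subseteq\Omega$. At the singularities and at infinity, $|L|$ tends to infinity. The open set $L(\mathbb{H})$ is therefore relatively closed in the connected set $\Omega$, and equal to it. The last claim follows for the same reason.
\end{proof}

The curve $z(s)=L^{-1}(s)$, $s>\ell$, runs in $\mathbb{H}$ from $t^*$ to infinity. We set
\begin{equation}\label{eq2.4}
\varphi(s)=\arg z(s)\quad\text{for } s>\ell,\qquad
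\varphi(s)=\arg t^*\quad\text{for } 0<s\leq\ell.
\end{equation}
The second range is empty if $t^*=0$. The angle $\varphi$ is continuous for $s>0$. Up to $\ell$ it has the constant value $0$ or $\pi$. Beyond $\ell$ it is smooth and lies strictly between these values.

The second probability in (\ref{eq2.1}), with $a>0$, belongs in the same way to the function $L_a(z)=\log(1+z)-az$. Here $I=(-1,\infty)$, $t^*=1/a-1$, and $\ell=a-1-\ln a$. The curve on which $L_a(z)=s$ is explicitly given by
\begin{equation}\label{eq2.5}
z=\frac{\theta\,\e^{\ii\theta}}{a\sin\theta}-1,\qquad
s=a-\ln a+\ln\frac{\theta}{\sin\theta}-\theta\cot\theta,\qquad 0<\theta<\pi.
\end{equation}
Along it, $s$ increases with positive derivative from $\ell$ to infinity, and $\Re z\leq t^*$. We denote its angle (\ref{eq2.4}) by $\varphi_a$.

The next proof moves an inversion integral to these curves and then integrates by parts. The technique is known. Kwa\'snicki \cite{K} develops it for L\'evy processes with completely monotone jumps, a class that includes the sums in (\ref{eq2.1}) with $\tau$ as time.

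\begin{theorem}\label{thm2.2}
For all $d\geq1$ and $a>0$,
\begin{equation}\label{eq2.6}
V_d=\frac{d}{2\pi}\int_0^\infty\varphi(s)\,\e^{-ds/2}\diff{s},\qquad
F_d(a)=\frac{d}{2\pi}\int_0^\infty\varphi_a(s)\,\e^{-ds/2}\diff{s}.
\end{equation}
\end{theorem}

\begin{proof}
Let $S$ be either of the random variables in (\ref{eq2.1}), and write $L$ for the assigned function. The expected value of $\e^{-zS}$ is $\e^{-\tau L(z)}$ for $\Re z\in I$. Fix $t>0$ in $I$. The function $\e^{-ty}\,\mathbb{P}(S<y)$ is continuous and integrable. Its Fourier transform is the restriction of $\e^{-\tau L(z)}/z$ to the line $\Re z=t$, which is integrable too. Inversion at $y=0$ gives
\begin{displaymath}
\mathbb{P}(S<0)=\frac1\pi\,\Im\int_t^{t+\ii\infty}\frac{\e^{-\tau L(z)}}{z}\diff{z}.
\end{displaymath}
Let $\Psi$ be a primitive of the integrand on $\mathbb{H}$. As $(\e^{-\tau L(z)}-1)/z$ is holomorphic near $I$ and real on $I$, we can choose $\Psi$ such that $\Im\Psi(z)-\arg z$ tends to zero when $z$ approaches a point of $I$. Then $\pi\,\mathbb{P}(S<0)$ is the limit of $\Im\Psi$ along the vertical line.

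On the large circular arcs in $\mathbb{H}$ that join this line to the curve $z(s)$, the integrand is $O(|z|^{-3/2})$. For $L_a$ this holds because $\Re z\leq\max(t,t^*)$ on these arcs. The limit along the curve is therefore the same. The derivative of $\Im\Psi(z(s))$ is $\e^{-\tau s}\varphi'(s)$, so that
\begin{align*}
\pi\,\mathbb{P}(S<0)
&=\lim_{r\to\ell+}\bigg(\varphi(r)+\int_r^\infty\e^{-\tau s}\varphi'(s)\diff{s}\bigg)\\
&=\lim_{r\to\ell+}\bigg(\varphi(r)(1-\e^{-\tau r})+\tau\int_r^\infty\varphi(s)\,\e^{-\tau s}\diff{s}\bigg).
\end{align*}
By (\ref{eq2.4}), this is the claim.
\end{proof}

\section{An extremal problem for the slope of the angle}
\label{sec3}

We want to compare the derivatives of $\varphi$ and $\varphi_a$ at points where the two functions agree. Let $J=(-\pi/2,\pi/2)$, fix $u_0\in J$, and put
\begin{equation}\label{eq3.1}
M(u)=\int_{u_0}^u(\tan v-\tan u_0)\diff{v},\qquad
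\mean{f}{u}=\frac{1}{M(u)}\int_{u_0}^uf(v)M'(v)\diff{v}.
\end{equation}
On either side of $u_0$, the function $M$ grows strictly from zero to infinity. The number $\mean{f}{u}$ is a weighted mean of $f$ between $u_0$ and $u$, and we set $\mean{f}{u_0}=f(u_0)$. For analytic $f$, it depends analytically on $u$, with
\begin{equation}\label{eq3.2}
\frac{\mathrm{d}}{\mathrm{d}u}\mean{f}{u}=\frac{M'(u)}{M(u)}\big(f(u)-\mean{f}{u}\big)
\end{equation}
for $u\neq u_0$, and with derivative $\frac23f'(u_0)$ at $u_0$. Finally, let
\begin{equation}\label{eq3.3}
B(u)=\mean{1+\e^{2\ii v}}{u},\qquad \beta(Z)=\frac{\Im Z}{|Z|^2}.
\end{equation}
The real part of $B(u)$ is positive, and $\beta$ is positively homogeneous of degree $-1$.

\begin{lemma}\label{thm3.1}
Let $s>\ell$ and $u_0=\pi/2-\varphi(s)$. There are points $u_1,\ldots,u_n\in J$, at least one on each side of $u_0$, such that
\begin{equation}\label{eq3.4}
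s=\sum_jM(u_j),\qquad \varphi'(s)=\beta\Big(\sum_jM(u_j)B(u_j)\Big).
\end{equation}
For $\varphi_a$, the same equations hold with a single point $u_1>u_0$.
\end{lemma}

\begin{proof}
In both cases, the function has the form $L(z)=c_0z+\sum_j\log(1+c_jz)$, with $c_0=0$ or $c_0=-a$. Let $z=z(s)$. Multiplication by $\e^{\ii u_0}$ takes the line $1+\mathbb{R}z$ to the vertical line with real part $\cos u_0$. Hence
\begin{displaymath}
1+c_jz=\frac{\cos u_0}{\cos u_j}\,\e^{\ii(u_j-u_0)}=\frac{1+\ii\tan u_0}{1+\ii\tan u_j}
\end{displaymath}
with points $u_j\in J$, and $u_j-u_0$ has the sign of $c_j$. From $\Im L(z)=0$ we obtain $c_0z=-(\tan u_0+\ii)\sum_j(u_j-u_0)$. The real part of $L(z)=s$ is then the first equation. Moreover,
\begin{displaymath}
zL'(z)=\sum_j\Big(1-\frac{1+\ii\tan u_0}{1+\ii\tan u_j}-(\tan u_0+\ii)(u_j-u_0)\Big).
\end{displaymath}
The summand vanishes for $u_j=u_0$ and has the derivative $(1+\e^{-2\ii u_j})M'(u_j)$. It is therefore the complex conjugate of $M(u_j)B(u_j)$. Since $\varphi'(s)$ is the imaginary part of $1/(zL'(z))$, the second equation follows.
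\end{proof}

Two observations will be used repeatedly. The first is that, with $\theta=u-u_0$,
\begin{equation}\label{eq3.5}
\cos u_0\,\e^{-\ii u_0}M(u)B(u)=2\int_0^\theta\e^{\ii v}\sin v\diff{v}
=\frac{1-\e^{2\ii\theta}}{2}+\ii\theta.
\end{equation}
For $u\neq u_0$, this implies
\begin{equation}\label{eq3.6}
\arg B(u)\ \text{lies strictly between }\frac{u_0+u}{2}\text{ and }u,
\qquad |\arg B(u)-u_0|<\frac\pi2.
\end{equation}
Indeed, for $0<\theta<\pi$ the integral has an argument between $0$ and $\theta$. The argument exceeds $\theta/2$ because $\sin(\theta/2+y)>\sin(\theta/2-y)$ for $0<y<\theta/2$. It is less than $\pi/2$ because the real part of (\ref{eq3.5}) is $\sin^2\theta$. Negative $\theta$ give the conjugate values.

The second observation concerns $\beta$. At a point $Z$ with argument $\alpha$, its differential is $|Z|^{-2}\Im(\e^{-2\ii\alpha}\mathrm{d}Z)$, and
\begin{equation}\label{eq3.7}
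\Im\big(\e^{-2\ii\alpha}B(u)\big)=\mean{h}{u}-\sin2\alpha,\qquad h(v)=\sin(2v-2\alpha).
\end{equation}

\begin{lemma}\label{thm3.2}
The function $\beta(B(u))$ increases strictly on $J$. If $u_0<u'<u$, then $\beta\leq\beta(B(u))$ on the segment from $B(u')$ to $B(u)$.
\end{lemma}

\begin{proof}
Let $u>u_0$, let $h$ belong to $\alpha=\arg B(u)$, and let $H=\mean{h}{u}$. In the identity
\begin{displaymath}
h(v)\cos\alpha=2\cos v\,\sin(v-\alpha)+2\sin\alpha\,\sin^2(v-\alpha),
\end{displaymath}
the first term on the right has the mean $\Im(\e^{-\ii\alpha}B(u))=0$. Thus $H$ has the sign of $\alpha$. We claim that $h(u)>H$. For $\alpha\leq0$ this is clear, since $h(u)>0$ by (\ref{eq3.6}).

Let $\alpha>0$. By (\ref{eq3.7}), $H=\sin2\alpha-|B(u)|\sin\alpha$, so that $h(\alpha)=0<H<h(\pi/2)$. The function $h$ is nonpositive on $[u_0,\alpha]$ by (\ref{eq3.6}), and it is concave on $[\alpha,\pi/2]$. Hence $h-H$ has exactly one zero on $[u_0,\pi/2]$ and passes there from negative to positive values. Its mean between $u_0$ and $u$ vanishes. This gives $h(u)>H$, and also
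\begin{equation}\label{eq3.8}
\mean{h}{u'}<H\quad\text{for } u_0<u'<u.
\end{equation}

By (\ref{eq3.2}) and (\ref{eq3.7}), the derivative of $\beta(B(u))$ is therefore positive for $u>u_0$. Changing the signs of $u_0$ and $u$ conjugates $B$ and changes the sign of $\beta$. This settles the case $u<u_0$.

For the second statement, put $\beta_1=\beta(B(u))$. If $\alpha\leq0$, the set $\Im Z\leq\beta_1|Z|^2$ is convex and contains both ends of the segment. If $\alpha>0$, the set $\beta(Z)>\beta_1$ is an open disk with $B(u)$ on its boundary. It lies on the side $\Im(\e^{-2\ii\alpha}(Z-B(u)))>0$ of its tangent at this point. By (\ref{eq3.7}) and (\ref{eq3.8}), the segment does not enter that side.
\end{proof}

We can now show that a single point to the right of $u_0$ produces the largest slope in (\ref{eq3.4}). It helps to admit masses larger than $M(u_j)$, because coinciding points can then be merged.

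\begin{theorem}\label{thm3.3}
Let $s>0$, and let $u^*>u_0$ solve $M(u^*)=s$. For all points $u_1,\ldots,u_n\in J$ and all masses $\mu_j\geq M(u_j)$ with sum $s$,
\begin{equation}\label{eq3.9}
\beta\Big(\sum_j\mu_jB(u_j)\Big)\leq\beta\big(sB(u^*)\big).
\end{equation}
The inequality is strict if there are points $u_j$ on both sides of $u_0$.
\end{theorem}

\begin{proof}
The admissible configurations form a compact set on which the left-hand side is continuous. It suffices to show that every maximizer satisfies (\ref{eq3.9}) and does not have points on both sides of $u_0$. Take a maximizer, merge equal points by adding their masses, and omit entries of mass zero. Let $Z=\sum_j\mu_jB(u_j)$, and let $h$ belong to $\alpha=\arg Z$. By (\ref{eq3.7}), no admissible variation increases $\sum_j\mu_j\mean{h}{u_j}$ to first order, where $h$ is kept fixed. With (\ref{eq3.2}), this has three consequences.

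(i) If $\mu_j>M(u_j)$, the point $u_j$ can be moved in both directions. Hence $\mean{h}{u_j}=h(u_j)$. If $u_j=u_0$, then also $h'(u_0)=0$.

(ii) A point $u_j\neq u_0$ can always be moved toward $u_0$. Hence $\mean{h}{u_j}\leq h(u_j)$.

(iii) Each mass can be changed by a small amount $\varepsilon$ of either sign, at the expense of another one. If $\mu_j=M(u_j)$, we move $u_j$ so that this equation persists. Otherwise we leave $u_j$ in place and use (i). In both cases, $\mu_j\mean{h}{u_j}$ changes by $h(u_j)\varepsilon$ to first order. All $h(u_j)$ thus have the same value $\Lambda$.

As $h$ takes no value more than twice on $J$, at most two points remain. They are less than or equal to $u^*$. For a single point, (\ref{eq3.9}) follows from Lemma~\ref{thm3.2}. Suppose that there are two, $u_1<u_2$, with midpoint $\bar u$. They are simple zeros of $h-\Lambda$, which has one sign between them and the opposite sign elsewhere in $J$. By (i), both differ from $u_0$. The function $h$ has an extremum at $\bar u$, so that $\bar u-\alpha$ is an odd multiple of $\pi/4$. If $u_0<u_1$, Lemma~\ref{thm3.2} gives
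\begin{displaymath}
\beta(Z/s)\leq\beta(B(u_2))\leq\beta(B(u^*)),
\end{displaymath}
as required. We show that the other two orderings cannot occur.

Let $u_2<u_0$. By (ii), $h<\Lambda$ between $u_2$ and $u_0$. The extremum at $\bar u$ is thus a maximum, and $\alpha-\bar u$ equals $-\pi/4$ or $3\pi/4$. On the other hand, $\alpha$ lies between the arguments of $B(u_1)$ and $B(u_2)$. From (\ref{eq3.6}) we get
\begin{displaymath}
\alpha>u_1,\qquad \alpha>u_0-\frac\pi2>u_2-\frac\pi2,\qquad
\alpha<\frac{u_0+u_2}{2}<\bar u+\frac\pi2.
\end{displaymath}
Hence $-\pi/4<\alpha-\bar u<\pi/2$, a contradiction.

Let $u_1<u_0<u_2$. Both means $\mean{h}{u_j}$ then differ from $\Lambda$, and (i) gives $\mu_j=M(u_j)$. Since $u_1<\alpha<u_2$ and $|\alpha-\bar u|\geq\pi/4$, the number $k=-\cos(u_2-u_1)$ lies in $(0,1)$. Put $y=\bar u-u_0$, so that $|y|<\pi/2$. By (\ref{eq3.5}),
\begin{displaymath}
\cos u_0\,\e^{-\ii\bar u}Z=(1+2\ii y)\e^{-\ii y}+k\,\e^{\ii y}=R_1+\ii R_2,
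\end{displaymath}
where $R_1=(1+k)\cos y+2y\sin y$ and $R_2=2y\cos y-(1-k)\sin y$. For $y\geq0$, the inequalities $\tan y\geq y$ and $\sin y+\cos y\geq1$ yield
\begin{displaymath}
R_1-R_2\geq\big(1-2y(1-y)\big)\cos y>0,\qquad
R_1+R_2\geq\cos y+2y-\sin y>0.
\end{displaymath}
As $R_1$ is even and $R_2$ is odd in $y$, we have $|R_2|<R_1$ for negative $y$ as well. This means $|\alpha-\bar u|<\pi/4$, again a contradiction.
\end{proof}

\section{Optimal bounds for the passage to a higher dimension}
\label{sec4}

Since $0<V_d<1$, there are unique positive numbers $a_d$ and $b_d$ with
\begin{equation}\label{eq4.1}
F_d(a_d)=V_d=G_d(b_d).
\end{equation}
The main theorem says that both of them increase strictly with $d$.

\begin{theorem}\label{thm4.1}
Let $A$ be a real $(m\times n)$-matrix of rank $m<n$, and let $0<\delta<1$. For all $d'>d\geq1$,
\begin{equation}\label{eq4.2}
F_{d'}(a_d)<V_{d'}<G_{d'}(b_d).
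\end{equation}
For every prescribed value of $V_d$ in $(0,1)$, these bounds are the infimum and the supremum of $V_{d'}$ over all $m$, $n$, $A$, and $\delta$.
\end{theorem}

\begin{proof}
Let $a=a_d$ and $D=\varphi-\varphi_a$. Consider a zero $s$ of $D$ at which the common value of the two angles lies in $(0,\pi)$. Lemma~\ref{thm3.1} applies to both angles with the same $u_0$, and Theorem~\ref{thm3.3} gives $D'(s)<0$. In particular, $D$ does not vanish identically. By (\ref{eq2.6}) and (\ref{eq4.1}), the integral of $D(s)\e^{-ds/2}$ is zero, so that $D$ takes both signs.

If $D(s_1)<0$, then $D$ has no zero beyond $s_1$. At the first such zero, the common value could not be $0$ or $\pi$, since the angles would then agree at all smaller arguments. It could not lie in $(0,\pi)$ either, since $D$ cannot reach zero from below with a negative derivative. Consequently, there is an $s_0>0$ with $D\geq0$ for $s<s_0$ and $D<0$ for $s>s_0$. With $\varepsilon=(d'-d)/2$, we obtain
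\begin{displaymath}
V_{d'}-F_{d'}(a)=\frac{d'}{2\pi}\int_0^\infty
D(s)\,\e^{-ds/2}\big(\e^{-\varepsilon s}-\e^{-\varepsilon s_0}\big)\diff{s}>0.
\end{displaymath}
This is the lower bound. Replacing the $c_j$ by $-c_j$ turns $V_d$ into $1-V_d=F_d(b_d)$ and gives the upper bound.

For the orthogonal projection from $\mathbb{R}^n$ to $\mathbb{R}$ and $\delta^2=a/n$, the event in (\ref{eq2.1}) is $\gamma_1<a\,(\gamma_1+\cdots+\gamma_n)/n$. For every $d$, its probability tends to $F_d(a)$ as $n\to\infty$. The convergence is uniform in $a$, as the limit is a continuous distribution function. Adjusting $a$ so that $V_d$ has the prescribed value, we see that $V_{d'}$ approaches the lower bound. The projections to $\mathbb{R}^{n-1}$ with $\delta^2=1-b/n$ lead in the same way to $G_d(b)$ and to the upper bound.
\end{proof}

The first step has a meaning of its own, because $V_2$ is the area ratio for the matrix $A$ acting on $\mathbb{C}^n$. If the ratio over the real numbers is $\operatorname{erf}\sqrt{a/2}=\operatorname{erfc}\sqrt{b/2}$, the ratio over the complex numbers lies between $1-\e^{-a}$ and $\e^{-b}$. For instance, $V_1=0.05$ implies $0.0039<V_2<0.0215$.

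The question of monotonicity is now reduced to the functions $G_d$. The difference $G_1-G_2$ vanishes at zero and at infinity. Its derivative $\e^{-b}-\e^{-b/2}/\sqrt{2\pi b}$ is first negative, then positive, and then negative again. The difference therefore has exactly one positive zero $b^*$, with negative values before it and positive values after it. Since $G_1(3/2)<0.221<G_2(3/2)$, this zero exceeds $3/2$. Numerically,
\begin{equation}\label{eq4.3}
b^*=1.536\ldots,\qquad p^*=G_1(b^*)=\e^{-b^*}=0.215\ldots.
\end{equation}
These are the constants from \cite{SB}. For the later steps, an elementary estimate suffices.

\begin{lemma}\label{thm4.2}
For $b\geq3/2$ and $d\geq2$, one has $G_{d+1}(b)<G_d(b)$.
\end{lemma}

\begin{proof}
Treat $\tau=d/2\geq1$ as a real parameter. The density of $Y=\gamma_1/\tau$ is proportional to $\e^{-\tau R(y)}/y$, where $R(y)=y-1-\ln y$. The derivative of $\mathbb{P}(Y>b)$ with respect to $\tau$ thus has the sign of $\mathbb{E}R(Y)-\mathbb{E}(R(Y)\,|\,Y>b)$. Put $r=1/\tau$. The standard estimate for the digamma function \cite[\S5.11(ii)]{DLMF} gives
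\begin{displaymath}
\mathbb{E}R(Y)=\ln\tau-\frac{\Gamma'(\tau)}{\Gamma(\tau)}<\frac r2+\frac{r^2}{12}.
\end{displaymath}
The density is $\e^{-\tau y}$ times a nondecreasing function, so that $\mathbb{E}(Y\,|\,Y>b)\geq b+r$. As $R$ is convex and increases beyond one, the conditional mean of $R(Y)$ is at least $R(3/2+r)$. The function $R(3/2+r)-r/2-r^2/12$ has the negative derivative $1/2-r/6-1/(3/2+r)$ on $[0,1]$. Its value at $r=1$ is $11/12-\ln(5/2)>0$. Hence $\mathbb{P}(Y>b)$ decreases strictly in $\tau$.
\end{proof}

\begin{theorem}\label{thm4.3}
Let $A$ be a real $(m\times n)$-matrix of rank $m<n$, and let $0<\delta<1$. If $V_1\leq p^*$, then
\begin{equation}\label{eq4.4}
V_1>V_2>V_3>\cdots.
\end{equation}
With any larger constant in place of $p^*$, the statement is false, even if $\delta<\delta_0$ is assumed.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm4.1}, $b_d\geq b_1\geq b^*$ and $V_{d+1}<G_{d+1}(b_d)$. The right-hand side is at most $G_d(b_d)=V_d$, for $d=1$ by the definition of $b^*$ and for $d\geq2$ by Lemma~\ref{thm4.2}. Conversely, let $1<b<b^*$ and take the projection from $\mathbb{R}^n$ to $\mathbb{R}^{n-1}$ with $\delta^2=1-b/n<\delta_0^2$. As $n\to\infty$, the ratio $V_1$ tends to $G_1(b)$ and $V_2$ tends to $G_2(b)>G_1(b)$. The value $G_1(b)$ can be arbitrarily close to $p^*$.
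\end{proof}

Applied to the coefficients $-c_j$, the same proof shows that the sequence increases strictly if $V_1\geq1-p^*$.

\section{On the behavior for matrices with a large kernel}
\label{sec5}

The counterexamples so far have a kernel of dimension one. We now show that there are none when the kernel takes up at least half of the dimensions. Throughout this section, $\delta\leq\delta_0$, so that $t^*\geq0$. We use reflection arguments of the kind known as polarization \cite{Baernstein}. They rest on the extended minimum principle \cite[\S3.6]{Ransford}, in the following form. A bounded superharmonic function on a slit strip or a half-disk is nonnegative if its lower limit is nonnegative at all but finitely many boundary points.

Extend the angle to $\Omega$ by $\varphi(w)=\arg L^{-1}(w)$. At the remaining points of the slit plane $E=\mathbb{C}\setminus(-\infty,\ell\,]$, let $\varphi=\pi$ in the upper and $\varphi=0$ in the lower half-plane. By Lemma~\ref{thm2.1} and (\ref{eq2.3}), this function is continuous on $E$, harmonic for $|\Im w|<\pi$, and equal to $\pi$ for $\Im w\geq m\pi$. The smallest coefficient $c_j$ occurs $n-m$ times. By (\ref{eq2.3}), every point of $E$ with $\Im w>-(n-m)\pi$ thus belongs to $\Omega$ or is a point where $\varphi$ takes its maximum $\pi$. On this part of $E$, the angle is therefore superharmonic.

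We compare it with a harmonic function $\psi$ on $E$ and symmetrize the difference:
\begin{equation}\label{eq5.1}
\psi(w)=\arg\big(\sqrt\ell+\ii\sqrt{w-\ell}\,\big),\qquad
U(w)=(\varphi-\psi)(w)+(\varphi-\psi)(\bar w).
\end{equation}

\begin{lemma}\label{thm5.1}
The function $U$ tends to zero at all real points $w_0<\ell$ with $w_0\neq0$. If $n\geq2m$, it is nonnegative and superharmonic on the part $|\Im w|<(n-m)\pi$ of $E$.
\end{lemma}

\begin{proof}
The point $w_0$ has two preimages $t_1<t^*<t_2$ in $I$. Because $L'(t_1)>0>L'(t_2)$, the first belongs to the approach from above and the second to the approach from below. Since $L(0)=0$ and $t^*\geq0$, the point $t_1$ has the sign of $w_0$, and $t_2$ is positive. The corresponding limits $\sqrt\ell\mp\sqrt{\ell-w_0}$ in the definition of $\psi$ have the same signs. This proves the first statement.

With $\zeta=\ii\sqrt{w-\ell}\in\mathbb{H}$, we have
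\begin{displaymath}
\psi(w)+\psi(\bar w)=\arg(\sqrt\ell+\zeta)+\arg(\sqrt\ell-\bar\zeta)\leq\arg\zeta+\arg(-\bar\zeta)=\pi.
\end{displaymath}
If $n-m\geq m$, then $\varphi(w)+\varphi(\bar w)\geq\pi$ on the lines $|\Im w|=(n-m)\pi$, so that $U\geq0$ there. Between these lines, $U$ is bounded and superharmonic, and the minimum principle applies.
\end{proof}

\begin{theorem}\label{thm5.2}
Let $A$ be a real $(m\times n)$-matrix of rank $m$ with $n\geq2m$, let $0<\delta\leq\delta_0$, and let $q=\min X=\e^{-\ell/2}$. Then
\begin{equation}\label{eq5.2}
V_{d+1}\leq q\,V_d\quad\text{for all } d\geq1,
\end{equation}
and $q$ is the smallest factor with this property.
\end{theorem}

\begin{proof}
The angle vanishes for $0<s\leq\ell$, so that (\ref{eq2.6}) becomes
\begin{equation}\label{eq5.3}
\pi\,q^{-d}\,V_d=\frac d2\int_0^\infty\varphi(\ell+s)\,\e^{-ds/2}\diff{s}.
\end{equation}
Since $\varphi(\ell+s)$ is positive and bounded, $V_d^{1/d}$ tends to $q$. No smaller factor is therefore possible. It remains to show that (\ref{eq5.3}) does not increase with $d$. By the substitution $s\to s/d$, such a mean of a nondecreasing function does not increase.

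If $n=2$, then $\e^L$ is a quadratic polynomial with vertex $t^*\geq0$, and $z(s)$ moves vertically upward from $t^*$. The angle is then itself nondecreasing. Otherwise $n-m\geq2$. On the real axis beyond $\ell$, we have $\varphi=\psi+U/2$, and $\psi$ is nondecreasing. It thus suffices to show that
\begin{displaymath}
K_d=\frac d2\int_0^\infty U(\ell+s)\,\e^{-ds/2}\diff{s}
\end{displaymath}
satisfies $K_{d+1}\leq K_d$.

The map $w=\ell+2\log(1-\zeta^2)$ takes $\mathbb{H}$ conformally onto the part $|\Im w|<2\pi$ of $E$. It takes the upper half of the unit disk into the part $|\Im w|<\pi$, and the interval $(-1,1)$ to the slit. By Lemma~\ref{thm5.1}, the function $g(\zeta)=U(w)$ is bounded, nonnegative, and superharmonic on $\mathbb{H}$. It is harmonic on the half-disk and tends to zero at all but finitely many points of $(-1,1)$.

Let $0<\rho\leq1$. On the upper half-disk of radius $\rho$, the function $g(\rho^2/\bar\zeta)-g(\zeta)$ is bounded and superharmonic. It vanishes on the semicircle, and its lower limits on the diameter are nonnegative with finitely many exceptions. It is therefore nonnegative. On the imaginary axis, this says
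\begin{equation}\label{eq5.4}
g(\ii y)\leq g(\ii y')\quad\text{if } 0<y<y' \text{ and } yy'\leq1.
\end{equation}

The substitution $s=2\ln(1+y^2)$ gives
\begin{displaymath}
K_d-K_{d+1}=-\int_0^\infty g(\ii y)P'(y)\diff{y},\qquad
P(y)=\frac{y^2}{(1+y^2)^{d+1}}.
\end{displaymath}
The function $P$ increases strictly from zero to its maximum and then decreases strictly to zero. Let $y_-(r)<y_+(r)$ be the solutions of $P(y)=r$. Then
\begin{displaymath}
K_d-K_{d+1}=\int_0^{\max P}\big(g(\ii y_+(r))-g(\ii y_-(r))\big)\diff{r}.
\end{displaymath}
If $y<y'$ and $yy'>1$, then $y+1/y<y'+1/y'$. Because $P(y)=(y+1/y)^{-2}(1+y^2)^{1-d}$, this implies $P(y)>P(y')$. Hence $y_-y_+\leq1$, and the integrand is nonnegative by (\ref{eq5.4}).
\end{proof}

As $V_d$ tends to one for $\delta>\delta_0$, the sequence belonging to a matrix with $n\geq2m$ is nonincreasing if and only if $\delta\leq\delta_0$. The condition on the dimensions cannot be weakened.

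\begin{theorem}\label{thm5.3}
Let $m<n<2m$, and let $A$ be the orthogonal projection from $\mathbb{R}^n$ to $\mathbb{R}^m$. There are a $\delta<\delta_0$ and a $d\geq1$ for which $V_{d+1}>V_d$.
\end{theorem}

\begin{proof}
Let first $\delta=\delta_0$. Then $\ell=0$ and $\psi=\pi/2$, and $\Omega$ is the part of $E$ with $-(n-m)\pi<\Im w<m\pi$. The function $U$ is harmonic on the slit strip $|\Im w|<(n-m)\pi$. It is negative on both edges, since $\varphi=0$ on the lower edge and the upper edge lies in $\Omega$. By the first statement of Lemma~\ref{thm5.1} and the minimum principle for $-U$, it is nonpositive inside. As it is harmonic and not identically zero, it is negative there. Thus $\varphi(s)<\pi/2$ for $s>0$, and (\ref{eq2.6}) gives $V_1<1/2$. By the central limit theorem, $V_d$ tends to $1/2$. Hence $V_{d+1}>V_d$ for some $d$. By continuity, this remains true for slightly smaller $\delta$.
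\end{proof}

Theorem~\ref{thm5.2} covers the two families that serve as illustrations in \cite{Y}. The projections in Figure~1 of that paper are, up to the order of the columns, products $A\otimes I_d$ with $A=(1\;\,0)$. In the example from quantum mechanics, $A^t$ maps the coordinates $x_1,\ldots,x_N$ to themselves and to their differences $x_i-x_j$, $i<j$. The product $A\otimes I_d$ then describes $N$ particles in $\mathbb{R}^d$. Here $m=N$ and $n=N(N+1)/2$, so that $n\geq2m$ precisely for $N\geq3$. For three or more particles and $\delta\leq\delta_0$, each additional space dimension therefore reduces the area ratio at least by the factor $q$.

\end{document}
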